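# DIRECT VERSUS ITERATIVE ESTIMATION OF ADDITIVE COMPONENTS UNDER LOCAL PRIVACY

Claude

*Autonomous unpublished manuscript*

One component of an additive regression model can often be estimated as well as if the others were known, by direct as well as by iterative methods. We show that the two kinds of method separate when each observation is available only through a locally differentially private message. A protocol is called direct if its privacy mechanisms are fixed in advance, without shared randomness, and iterative if they may depend on earlier messages. We consider pointwise estimation, bounded responses, Hölder components and an unknown design density that is bounded away from zero and infinity. Let $s_1$ be the ratio of dimension to smoothness for the component of interest, and let $s$ be the largest such ratio among the others. Up to logarithmic factors, the private oracle rate can be attained

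(i) by an iterative protocol if and only if $s\le 1+s_1$;

(ii) by a direct protocol if and only if $s\le\min\{2s_1,\ 2(1+s_1)/3,\ 2\}$.

No logarithm is lost when the inequalities are strict. For $s\le\max(1,s_1)$ we also find the minimax exponent of direct protocols.

## 1. Introduction

We study the regression model

$$E(Y\mid X=x)=m(x)=\mu+f_1(x_1)+\cdots+f_d(x_d),\tag{1.1}$$

where $d\ge2$ is fixed, $x_j\in[0,1]^{q_j}$, and $f_j$ has integral zero and Hölder smoothness $\beta_j$. The response is bounded. The density $p$ of $X$ is unknown, and we assume only that it is bounded away from zero and infinity. The target is $f_1(x_0)$ at an interior point $x_0$. Put

$$s_j=q_j/\beta_j,\qquad s=\max_{j\ge2}s_j .$$

We also allow $x_1$ to be binary, in which case $s_1=0$ and (1.1) is a partially linear model.

Fan, Härdle and Mammen (1998) established an oracle property: under smoothness conditions, $f_1$ can be estimated with the asymptotic bias and variance available to someone who knows the other components. They used a weighted form of marginal integration [Linton and Nielsen (1995)]. This method is direct, in that it combines averages specified in advance. Backfitting [Buja, Hastie and Tibshirani (1989)] instead returns to the data with updated residuals. Fan, Härdle and Mammen noted that their method restricts the dimension of the nuisance part, and suggested that backfitting might escape the restriction. Oracle results for backfitting and two-step methods followed [Mammen, Linton and Nielsen (1999); Horowitz, Klemelä and Mammen (2006)]. Wahl (2014) obtained the oracle rate in $L_2$ for Sobolev classes whenever $s<2+s_1$.

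These results do not say whether directness has a statistical price. With unrestricted access to the sample it cannot have one, since any iteration can be run on a stored copy. The question becomes a real one when each observation can be consulted only through a noisy summary. Local differential privacy [Duchi, Jordan and Wainwright (2018)] is the standard model of this situation. A direct protocol must choose all summaries beforehand, whereas an iterative protocol can send out its current fit and ask for residuals.

This paper determines when each kind of protocol has the oracle property, in the sense of rates. With $n$ individuals and privacy level $\varepsilon\le1$, put $N=n\varepsilon^2$. The oracle rate is $N^{-1/(2+2s_1)}$. Under the assumptions above we obtain the following.

(i) Up to logarithms, iterative protocols attain this rate exactly when $s\le1+s_1$, and direct protocols exactly when $s\le\min\{2s_1,2(1+s_1)/3,2\}$. The second range is strictly smaller for every $s_1$.

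(ii) The dimension restriction is intrinsic to directness. If all components have the same smoothness and a nuisance component has dimension greater than $2q_1$, then no direct protocol has the oracle property, however smooth the components are. An iterative protocol has it once they are smooth enough.

(iii) With a binary $x_1$, no direct protocol is root-$N$ consistent. An iterative protocol is, if $s<1$.

For linear functionals on convex models, interaction does not improve private rates [Rohde and Steinberger (2020)]. Here the unknown design makes the target a nonlinear functional of the law of the data. The closest earlier result is that of Butucea, Rohde and Steinberger (2023), who found different smoothness thresholds with and without interaction for the integral of a squared density. Similar separations hold in testing [Berrett and Butucea (2020)]. Private regression without additive structure is treated by Berrett, Györfi and Walk (2021). Kormos and van der Vaart (2026) construct locally private doubly robust estimators, and Auddy, Cai and Chakraborty (2026) study interaction in linear regression with covariates split between servers. We know of no earlier necessary and sufficient condition for removing a nonparametric nuisance component under local privacy.

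Several of our tools have precedents.

- Releasing a noisy Gram matrix is standard in private linear regression [Smith, Thakurta and Upadhyay (2017)]. Duchi and Ruan (2024) use interaction to direct the messages at a single coefficient.
- Coupled perturbations of design and regression function go back to Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), and were localized by Kennedy, Balakrishnan, Robins and Wasserman (2024).
- Hiding a perturbation in the directions that a fixed mechanism measures poorly is due to Acharya, Canonne and Tyagi (2020).
- Our bounds on the product of two amounts of information are in the spirit of Hadar, Liu, Polyanskiy and Shayevitz (2019).

Section 2 describes the estimators and Section 3 states the results. Section 4 treats special models. Conditions and proofs are in Section 5.

## 2. Estimation procedures

Let $O_1,\ldots,O_n$ be independent copies of $O=(X,Y)$. Individual $i$ releases a message $Z_i$ drawn from a kernel $Q_i(\cdot\mid O_i)$ that satisfies

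$$Q_i(S\mid o)\le e^{\varepsilon}Q_i(S\mid o')\qquad\text{for all }S,\ o,\ o'.$$

The protocol is *direct* if the kernels $Q_i$ are nonrandom; they may vary with $i$. It is *direct with shared randomness* if they depend on a public variable $U$ that is independent of the data. It is *iterative* (sequentially interactive) if $Q_i$ depends on $U,Z_1,\ldots,Z_{i-1}$. In all cases the estimator is an arbitrary function of $U$ and the messages.

We use one mechanism. Let $a(o)$ be a vector whose $\ell_1$ norm is at most $M$ for all $o$. To *release* $a(O)$ means to add independent Laplace variables of scale $2M/\varepsilon$ to its coordinates. This is private. The average of $n'$ releases is unbiased for $Ea(O)$, and

$$\text{its covariance matrix is at most } \frac{9M^2}{n'\varepsilon^2}\,I.\tag{2.1}$$

Integrals, inner products and norms refer to the uniform measure unless stated otherwise. For an accuracy $\delta$, cut the $j$th cube into $k_j\asymp\delta^{-s_j}$ dyadic cells of side $2^{-l_j}$, where $l_j=\lceil\beta_j^{-1}\log_2(1/\delta)\rceil$. Let $V_j$ be the space of functions of $x_j$ that are polynomials of degree less than $\beta_j$ on each cell. It has an orthonormal basis $B_j=(B_{j,a})$, with each element supported on one cell and $\sum_a|B_{j,a}|\le Ck_j^{1/2}$. Put

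$$k=\max_{j\ge2}k_j,\qquad \bar k=\max(k_1,k),\qquad V=V_1+\cdots+V_d .$$

Let $\Pi_j$ and $\Pi$ be the orthogonal projections onto $V_j$ and $V$. Then

$$\Pi u=\Pi_1u+\sum_{j\ge2}\Big(\Pi_ju-\int u\Big).\tag{2.2}$$

For $v\in V$, we write $v=v_1+\cdots+v_d$ for this orthogonal decomposition and put $\theta(v)=v_1(x_0)-\int v_1$. Estimates of the $\Pi_ju$ give an estimate of $\Pi u$: center those with $j\ge2$ and add.

Define $Gv=\Pi(pv)$ on $V$. The backfitting equations are $Gv=\Pi(pm)$. To solve an equation $Gv=b$ we use the damped iteration

$$v^0=0,\qquad v^{t+1}=v^t+A^{-1}\hat r^{\,t},\qquad t=0,\ldots,T-1.\tag{2.3}$$

Here $A$ is the constant of Condition A, $T$ is a large multiple of $\log N$, and $\hat r^{\,t}$ estimates $b-Gv^t$. If $n'$ individuals are available, step $t$ uses a fresh group of $\lfloor n'/\{2(T-t)^2\}\rfloor$ of them. The group is divided evenly among the vectors to be released, and the number of these vectors is bounded.

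*The direct estimator.* Let $\Psi_{i,0}$ be an orthonormal basis of the polynomials in $V_i$. For $1\le l\le l_i$, let $\Psi_{i,l}$ be an orthonormal basis of the functions added when the cell side passes from $2^{-l+1}$ to $2^{-l}$. Choose each element to be supported on one of the coarser cells, so that $\sum_{\psi\in\Psi_{i,l}}|\psi|\le C2^{lq_i/2}$. For each $j$ and each $i\ne j$, every group releases the following vectors.

(a) $YB_j(X_j)$, with $M=Ck_j^{1/2}$.

(b) The products $B_{j,a}(X_j)B_{j,a'}(X_j)$ with $a,a'$ in the same cell, with $M=Ck_j$.

(c) The products $(l+1)^{-2}2^{-lq_i/2}B_{j,a}(X_j)\psi(X_i)$ for all $a$, $l$ and $\psi\in\Psi_{i,l}$, with $M=Ck_j^{1/2}$.

These give unbiased estimates of $\Pi_j(pm)$, $\Pi_j(pv_j)$ and $\Pi_j(pv_i)$ for every $v\in V$. After all messages have arrived, the statistician runs (2.3) with $b=\Pi(pm)$ and $n'=n$, and reports $\theta(v^T)$.

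*The iterative estimators.* Let $b_0\in V$, a function $F(o)$ and a number $M$ be given. Put $b=b_0+\Pi(p\bar F)$, where $\bar F(x)=E\{F(O)\mid X=x\}$. At step $t$ of (2.3), publish $v^t$. For each $j$, collect releases of $[F(O)-v^t(X)]B_j(X_j)$, where the bracket is truncated to $[-C_1M,C_1M]$. Combine the averages as in (2.2) and add $b_0$ to obtain $\hat r^{\,t}$. We call this a *run* with inputs $(b_0,F,M)$.

If $s_1\ge1$, we make one run with inputs $(0,Y,1)$ and report $\theta(v^T)$.

If $s_1<1$, we estimate the integration weights instead of the regression function. Write $\delta=2^{-L}$, and let $V^{(l)}$ be the space with accuracy $2^{-l}$. These spaces are nested. Let $\kappa^{(l)}\in V^{(l)}$ be the known function with $\langle\kappa^{(l)},v\rangle=\theta(v)$ on $V^{(l)}$. Put $M=C_2k_1$ and $\hat w_{L+1}=0$. For $l=L,L-1,\ldots,0$, make a run on $V^{(l)}$ with inputs

$$(\kappa^{(l)},\ -\hat w_{l+1}(X),\ M),\qquad n'=\lfloor n/\{4(l+1)^2\}\rfloor,$$

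and add its output to $\hat w_{l+1}$ to obtain $\hat w_l$. Finally, $\lfloor n/2\rfloor$ unused individuals release $\hat w_0(X)Y$, truncated to $[-M,M]$, and we report their average. The sweep goes from fine to coarse, so that each run removes the low-frequency part of the noise left by the previous one.

All estimates are truncated to $[-A,A]$. The constants $C_1$ and $C_2$ depend only on the model class.

## 3. Main results

Let $R_{\rm dir}\ge R_{\rm sh}\ge R_{\rm it}$ be the minimax root mean squared errors for $f_1(x_0)$ under the three kinds of protocol. The supremum is over all distributions that satisfy Condition A of Section 5. Put $\lambda=\log N$ and $\tilde N=N/\lambda^8$. Throughout, $0<\varepsilon\le1$ and $N$ is sufficiently large. Constants depend only on $d$, the $q_j$, the $\beta_j$, $A$ and $x_0$.

THEOREM 1. *Under Condition A, the estimators of Section 2 give*

$$R_{\rm dir}\le C\max\Big\{N^{-1/(2+2s_1)},\ \tilde N^{-1/\{s+2\max(1,s_1,s)\}}\Big\},\tag{3.1}$$

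$$R_{\rm it}\le C\max\Big\{N^{-1/(2+2s_1)},\ \tilde N^{-1/(2s)}\Big\}.\tag{3.2}$$

*In each case $\delta$ is the maximum on the right, rounded up to a power of two.*

THEOREM 2. *For the class defined by Condition A,*

$$R_{\rm it}\ge cN^{-1/(2+2s_1)},\tag{3.3}$$

$$R_{\rm it}\ge cN^{-1/(1+s_1+s)},\tag{3.4}$$

$$R_{\rm sh}\ge cN^{-1/\{s+2\max(1,s_1)\}}.\tag{3.5}$$

*If $s\le2+2s_1$, then also*

$$R_{\rm dir}\ge c(N\lambda^3)^{-1/(1+s_1+3s/2)}.\tag{3.6}$$

REMARK 1. The bound (3.3) holds even if $\mu,f_2,\ldots,f_d$ are known. In that case it is attained: subtract the known terms, rescale, and apply (3.2) with a small $s$. Hence $N^{-1/(2+2s_1)}$ is the oracle rate.

Say that a class of protocols has the *oracle property* if its minimax error is at most the oracle rate times a power of $\log N$. The two theorems combine as follows.

THEOREM 3. *Consider the class defined by Condition A.*

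(i) *Iterative protocols have the oracle property if and only if $s\le1+s_1$.*

(ii) *Direct protocols have the oracle property if and only if*

$$s\le\min\{2s_1,\ 2(1+s_1)/3,\ 2\}.\tag{3.7}$$

(iii) *In both cases, strict inequality gives the oracle rate up to a constant, and failure of the inequality costs a positive power of $N$.*

(iv) *If $s\le\max(1,s_1)$, then up to logarithmic factors both $R_{\rm dir}$ and $R_{\rm sh}$ equal*

$$N^{-1/\max\{2+2s_1,\ 2+s,\ 2s_1+s\}}.$$

REMARK 2. The proof explains the thresholds. A nuisance function of size $\rho$ can imitate a bump of size $\rho$ in $f_1$ if the design near $x_0$ carries the same fine pattern of signs. The messages contain information of order at most $I_1=N\rho^{2s_1+s}$ about the pattern in the design, and at most $I_2=N\rho^{2+s}$ about the pattern in the response. An iterative protocol can learn the more visible pattern and then look for it in the other place, and it fails when $I_1I_2$ is small. A direct protocol already fails when either $I_1$ or $I_2$ is small. Without shared randomness it also fails when $I_1I_2$ is much smaller than the number $\rho^{-s}$ of signs, in the range of (3.6).

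REMARK 3. By (3.5), shared randomness does not change the threshold (3.7) when $s_1\le1/2$ or $s_1\ge2$. We do not know whether it does so for $1/2<s_1<2$. Outside the oracle ranges and the range in Theorem 3(iv), our upper and lower exponents need not agree. We make no claim about optimal constants.

## 4. Applications to special models

Condition A is assumed throughout this section.

4.1. *Additive model.* Let all components be univariate with smoothness $\beta$. For every $\beta>0$ and every fixed $d\ge2$, we have $R_{\rm it}\asymp N^{-\beta/(2\beta+2)}$. Up to logarithms,

$$R_{\rm dir}\ \text{is of order}\ \max\{N^{-\beta/(2\beta+2)},\ N^{-\beta/3}\}.$$

Thus iteration improves the exponent exactly when $\beta<1/2$.

4.2. *Additive partially linear model.* Let $x_1$ be binary, and let the other components have dimension $q$ and smoothness $\beta$. An iterative protocol attains $N^{-1/2}$ if $\beta>q$, and none does if $\beta<q$. Every direct protocol, with or without shared randomness, has worst-case error at least $cN^{-\beta/(2\beta+q)}$. This rate is attained up to logarithms when $\beta\ge q$. For twice differentiable univariate components, the two rates are $N^{-1/2}$ and $N^{-2/5}$.

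4.3. *Models with interactions.* Let $q_1=1$, let all components have smoothness $\beta$, and let $q$ be the largest nuisance dimension. Iterative protocols have the oracle property exactly when $\beta\ge q-1$. Direct protocols need $\beta\ge1/2$ if $q=1$ and $\beta\ge2$ if $q=2$. If $q\ge3$, they never have it. In that case, for $\beta\ge q$, their rate is $N^{-\beta/(2\beta+q)}$ up to logarithms, although the component being estimated is univariate.

## 5. Conditions and proofs

CONDITION A. A constant $A>1$ is fixed.

(i) Model (1.1) holds with $\int f_j=0$ for all $j$, and $|Y|\le1$.

(ii) The density of $X$ satisfies $A^{-1}\le p\le A$.

(iii) The partial derivatives of $f_j$ of orders $0,\ldots,\lceil\beta_j\rceil-1$ are bounded by $A$. Those of the highest order are Hölder continuous with exponent $\beta_j-\lceil\beta_j\rceil+1$ and constant $A$.

In the binary case, $x_1\in\{-1,1\}$ carries the uniform probability measure, $x_0=1$, and (iii) for $j=1$ means $|f_1|\le A$. Then $V_1$ consists of all functions of $x_1$, $k_1=2$, $l_1=0$ and $\Psi_{1,0}=\{1,x_1\}$.

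We use the following elementary properties of piecewise polynomials:

$$\|\Pi_ju\|_\infty\le C\sup_{x_j}\int|u|\,dx_{-j},\qquad \|m-\Pi m\|_\infty\le C\delta,\qquad |\theta(\Pi m)-f_1(x_0)|\le C\delta .$$

Moreover, for each $j$ and $x$ there is a $g\in V_j$ such that

$$v_j(x)=\langle v,g\rangle\ \text{ for all } v\in V,\qquad \|g\|_1\le C,\qquad \|g\|_\infty\le Ck_j.\tag{5.1}$$

In particular $\|g\|_2^2\le Ck_j$.

Put $H=I-G/A$. This operator is self-adjoint on $V$, and $0\le H\le\gamma_0I$ with $\gamma_0=1-A^{-2}$. Fix $\gamma\in(\gamma_0,1)$, and choose $T\asymp\lambda$ so that $\gamma^T\le N^{-2}$.

LEMMA 1. *For $g\in V_j$, $v\in V$ and $t\ge0$,*

$$\|H^tg\|_1\le C\gamma^t\|g\|_1,\qquad \|H^tv\|_\infty\le C\gamma^t\|v\|_\infty,$$

$$\|(H^tg)_i\|_2\le C\gamma^t\big(\|g\|_1+1\{i=j\}\|g\|_2\big).$$

PROOF. On $V_j$ define $H_jg=g-A^{-1}\Pi_j(pg)$. This operator acts separately on each cell, where it contracts the $L_2$ norm by the factor $\gamma_0$. Norms of polynomials on a cell are equivalent after rescaling. Hence $\|H_j^tg\|_r\le C\gamma_0^t\|g\|_r$ for $r=1,2$.

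For $g\in V_j$,

$$(H-H_j)g=-A^{-1}\sum_{i\ne j}\Big\{\Pi_i(pg)-\int pg\Big\},$$

and the supremum norm of this function is at most $C\|g\|_1$. The identity $H^tg-H_j^tg=\sum_{r<t}H^{t-1-r}(H-H_j)H_j^rg$ therefore gives

$$\|H^tg-H_j^tg\|_2\le Ct\gamma_0^{t-1}\|g\|_1.$$

The two claims about $g$ follow, because the only component of $H_j^tg$ outside block $j$ is its integral. The claim about $v$ follows from (5.1) and $\langle H^tv,g\rangle=\langle v,H^tg\rangle$. □

Since $G^{-1}=A^{-1}\sum_tH^t$, the operator $G^{-1}$ is bounded in supremum norm. The $L_2(p)$ projection onto $V$ is $Pu=G^{-1}\Pi(pu)$, and so

$$\|Pu\|_\infty\le C\|u\|_\infty,\qquad \|Pm-\Pi m\|_\infty\le C\delta.\tag{5.2}$$

If $\hat r^{\,t}=b-Gv^t+\zeta^t$ in (2.3), then

$$v^t-G^{-1}b=-H^tG^{-1}b+e^t,\qquad e^t=A^{-1}\sum_{r<t}H^{t-1-r}\zeta^r.\tag{5.3}$$

Suppose that the $\zeta^r$ are martingale differences, and that for all fixed $v\in V$,

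$$E\langle\zeta^r,v\rangle^2\le\sum_j\sigma_{j,r}^2\|v_j\|_2^2.\tag{5.4}$$

Then (5.1) and Lemma 1 give

$$\sup_xE\,e_j^t(x)^2\le C\sum_{r<t}\gamma^{2(t-r)}\Big(k_j\sigma_{j,r}^2+\sum_i\sigma_{i,r}^2\Big).\tag{5.5}$$

PROOF OF (3.1). The choice of $\delta$ gives

$$\Gamma:=k_1^2+k\le CN\delta^2,\qquad k\bar k^2\le CN/\lambda^8.\tag{5.6}$$

Group $r$ is independent of $v^r$, so the $\zeta^r$ are martingale differences. Put $N_r=N/(T-r)^2$ and

$$y_r=\max_j\sup_xE\{v_j^r(x)-(\Pi m)_j(x)\}^2,$$

$$\mathcal E_i(v)=\sum_{l\le l_i}(l+1)^42^{lq_i}\sum_{\psi\in\Psi_{i,l}}\langle v_i,\psi\rangle^2.$$

Fix $g\in V_j$ and $v\in V$. By (2.1), the estimates of $\langle g,pm\rangle$, $\langle g,pv_j\rangle$ and $\langle g,pv_i\rangle$ obtained from (a), (b) and (c) have variances at most $C/N_r$ times

$$k_j\|g\|_2^2,\qquad k_j^2\sum_{\text{cells }S}\|g1_S\|_2^2\,\|v_j1_S\|_2^2,\qquad k_j\|g\|_2^2\,\mathcal E_i(v),$$

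respectively.

We apply this with $v=v^r$. First, $E\|v_j^r1_S\|_2^2\le C(1+y_r)/k_j$. Next, the level $l$ coefficients of $(\Pi m)_i$ have $\ell_2$ norm at most $C2^{-l\beta_i}$. Treating $s_i<2$ and $s_i\ge2$ separately, we find $\mathcal E_i(\Pi m)\le C(1+\lambda^5k_i\delta^2)$. Finally, $E\mathcal E_i(v^r-\Pi m)\le C\lambda^4k_iy_r$. Thus (5.4) holds with

$$\sigma_{j,r}^2=\frac{Ck_j}{N_r}\Big\{1+y_r+\lambda^5(\delta^2+y_r)\max_{i\ne j}k_i\Big\}.\tag{5.7}$$

We first bound all components together. We have $N_r\ge cN/\lambda^2$ and $k_j^2\max_{i\ne j}k_i\le k\bar k^2$. Hence (5.2), (5.3) and (5.5)–(5.7) yield

$$y_t\le C\Big(\gamma^{2t}+\delta^2+\frac{\lambda^2\bar k^2}{N}\Big)+\frac C\lambda\sum_{r<t}\gamma^{2(t-r)}y_r.$$

Since $C/\lambda\to0$, induction on $t$ and the bound $k_1^2\le CN\delta^2$ give

$$y_t\le C\{\gamma^t+\lambda^2(\delta^2+k^2/N)\}\le C.\tag{5.8}$$

We now return to the first component. Using $\bar k\le\Gamma$, (5.7) and (5.8), we get

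$$k_1\sigma_{1,r}^2+\sum_i\sigma_{i,r}^2\le C(T-r)^2\,\frac\Gamma N\Big(1+\frac{\lambda^7k^3}{N}+\lambda^7k\delta^2+\lambda^5k\gamma^r\Big).$$

By (5.6), $\Gamma/N\le C\delta^2$, while $\lambda^7k^3/N$ and $\lambda^7k\Gamma/N$ are bounded. The right side is therefore at most $C(T-r)^2(\delta^2+\gamma^r)$. Now (5.5) gives $\sup_xEe_1^T(x)^2\le C(\delta^2+\gamma^T)\le C\delta^2$. Together with (5.2) and (5.3), this proves (3.1). □

In an iterative run, let $\zeta^t$ be $\hat r^{\,t}$ minus its conditional mean given the past, and define $e^t$ by the sum in (5.3). By (2.1), whether or not the truncation is active, (5.4) holds with

$$\sigma_{j,r}^2=CM^2k_j(T-r)^2/(n'\varepsilon^2).\tag{5.9}$$

LEMMA 2. *Let $\bar k^2\le C\tilde N$ and $n'\ge cn/\lambda^2$, and let $C_1$ be a sufficiently large constant. Outside an event of probability at most $N^{-3}$, the following holds. If $\|b_0\|_\infty\le M$ and $\|F\|_\infty\le M$, then (5.3) is valid, $\|H^TG^{-1}b\|_\infty\le CMN^{-2}$ and $\|e^T\|_\infty\le CM\lambda^{-3/2}$.*

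PROOF. Every group has at least $cn/\lambda^4$ members. Bernstein's inequality for subexponential variables and a union bound over coordinates and steps show that, with the stated probability,

$$\max_t\|\zeta^t\|_\infty\le CM\bar k(\lambda^5/N)^{1/2}\le CM\lambda^{-3/2}.$$

By Lemma 1, the same bound holds for $\max_t\|e^t\|_\infty$.

Also $\|(I-H^t)G^{-1}b\|_\infty\le C'M$, where $C'$ does not depend on $C_1$. Take $C_1=C'+2$. If the truncation is inactive before step $t$, then (5.3) holds at $t$, and $\|v^t\|_\infty\le(C'+1)M$ for large $N$. So the truncation is inactive at step $t$ as well. The lemma follows by induction. □

PROOF OF (3.2). Now $k_1^2\le CN\delta^2$ and $\bar k^2\le C\tilde N$. The estimates are bounded, so the exceptional events of Lemma 2 contribute $O(N^{-2})$ to the mean squared error.

Let $s_1\ge1$. Lemma 2, (5.2), (5.5) and (5.9) bound the mean squared error by $C\{\delta^2+(k_1^2+k)/N\}$. Here $\delta\ge N^{-1/4}$ and $k\le CN^{1/2}$, so this is at most $C\delta^2$.

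Let $s_1<1$. Write $P_l$ for the $L_2(p)$ projection onto $V^{(l)}$, and put $P_{-1}=0$. Let $w=G^{-1}\kappa^{(L)}$, so that $\int wvp=\theta(v)$ for $v\in V^{(L)}$. Choose $C_2$ so that $\|w\|_\infty\le M/2$ and $\|\kappa^{(l)}\|_\infty\le M$ for all $l$.

The exact solution of the equation in run $l$ is $P_l(w-\hat w_{l+1})$. Let $\epsilon_l\in V^{(l)}$ be the error of that run. Then

$$\hat w_l-w=(I-P_l)(\hat w_{l+1}-w)+\epsilon_l .$$

The spaces are nested and $w\in V^{(L)}$, so

$$\hat w_l-w=\epsilon_l+\sum_{i>l}(I-P_{i-1})\epsilon_i.\tag{5.10}$$

Suppose that Lemma 2 applies to runs $L,\ldots,l$. Then (5.2) and (5.10) give $\|\hat w_l-w\|_\infty\le CM\lambda^{-1/2}\le M/2$, so it also applies to run $l-1$. Outside the exceptional events it therefore applies to all runs, and the final truncation is inactive.

Given $\hat w_0$, the final average has variance at most $CM^2/N\le C\delta^2$. By (5.10), its mean is

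$$\int\hat w_0mp=\theta(P_Lm)+\sum_{l=0}^L\langle\epsilon_l,g_l\rangle,$$

where $g_l$ is the orthogonal projection of $p(m-P_{l-1}m)$ onto $V^{(l)}$. By (5.2), $\theta(P_Lm)=f_1(x_0)+O(\delta)$. The functions $g_l$ are nonrandom, and $\|g_l\|_2\le C2^{-l}$.

Replacing each $\epsilon_l$ by the martingale term $e^T$ of its run changes the sum by $O(MN^{-2})$. By (5.9), the resulting sum has second moment at most

$$\frac{Ck_1^2}{N}\sum_{l=0}^L(l+1)^2\,2^{l\{\max(s_1,s)-2\}}.$$

If $s<2$, the series converges and the bound is $C\delta^2$. If $s\ge2$, the bound is $C\lambda^3k_1^2k\delta^2/N$. This is again at most $C\delta^2$, because $k_1^2\le C\delta^{-2}\le Ck$ and $k^2\le C\tilde N$. □

PROOF OF THEOREM 2. We use the bounded differences inequality, the variational formula for relative entropy, and two inequalities for uniform signs $\eta\in\{-1,1\}^K$ [Boucheron, Lugosi and Massart (2013), Chapters 4–6]. Let $\eta^a$ denote $\eta$ with its $a$th sign reversed. The logarithmic Sobolev inequality states that, for $f\ge0$,

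$$Ef\log f-Ef\log Ef\le\tfrac12\sum_aE\{f(\eta)^{1/2}-f(\eta^a)^{1/2}\}^2.\tag{5.11}$$

Hypercontractivity states that, for an independent copy $\eta'$ and $0\le\vartheta\le1$,

$$Ef(\eta)f(\eta')\prod_a(1+\vartheta\eta_a\eta_a')\le(Ef^{1+\vartheta})^{2/(1+\vartheta)}.\tag{5.12}$$

*Step 1: the messages.* Let $\nu$ be the law under which $X$ is uniform and $Y$ is an independent uniform sign. In this proof, inner products and densities of $O$ refer to $\nu$. For a private kernel $Q$, put $\bar Q=\int Q(\cdot\mid o)\,\nu(do)$, and write

$$\frac{dQ(\cdot\mid o)}{d\bar Q}(z)=1+\ell_z(o).$$

We may assume that $e^{-\varepsilon}\le1+\ell_z\le e^\varepsilon$, so that $|\ell_z|\le2\varepsilon$. If $O$ has density $1+F$, the message has $\bar Q$-density $1+\langle\ell_z,F\rangle\ge e^{-1}$.

Let $\mathbb P_F$ be the law of $(U,Z_1,\ldots,Z_n)$. Apply the chain rule and bound each conditional divergence by the $\chi^2$ divergence. This gives

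$$\mathrm{KL}(\mathbb P_F\|\mathbb P_{F'})\le e\sum_{i=1}^nE\langle\ell_i,F-F'\rangle^2.\tag{5.13}$$

Here $Q_i$ is generated under $\mathbb P_F$, and $\ell_i$ is its function $\ell_z$ at a fresh draw $z\sim\bar Q_i$.

Each lower bound compares two priors on the model class, one with $f_1(x_0)=0$ and one with $|f_1(x_0)|\ge c\rho$. If the two mixture laws of the messages are within $1/2$ in total variation, the minimax error is at least $c'\rho$. By convexity and Pinsker's inequality, a small average divergence is sufficient.

*Step 2: the construction.* Assume that $s=s_2$. For small $\rho$ put $h_j=\rho^{1/\beta_j}$. Let $\phi(x_1)=\phi_0((x_1-x_0)/h_1)$, where $\phi_0$ is smooth and compactly supported, $\int\phi_0=0$ and $\phi_0(0)=1$. In the binary case take $\phi(x_1)=x_1$. In both cases $\|\phi\|_1\le C\rho^{s_1}$. Let $\tau>0$ be a small constant.

Comparing the densities $1$ and $1+\tau\rho y\phi$ in (5.13) gives a divergence of at most $CN\rho^{2+2s_1}$. This proves (3.3).

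Take a smooth function $\chi$ supported in $(-1,1)$ with $\sum_{a\in\mathbb Z}\chi^2(t-a)=1$. Tensor products of its translates at scale $h_2$ give $K\asymp\rho^{-s}$ functions $\chi_a(x_2)$. They have bounded overlap, $\sum_a\chi_a^2=1$ on the cube, and $\|\chi_a\|_1\le C/K$.

Let $u$ and $u'$ be functions of $x_2$ whose derivatives of each order $r\ge0$ are $O(h_2^{-r})$. Take $Y\in\{-1,1\}$ and

$$p=1+\tau\phi u,\qquad m=\tau\rho(u'-\tau\phi).$$

For small $\tau$ this law satisfies Condition A, and $f_1(x_0)=-\tau^2\rho$. Its density is $p(1+ym)=1+F_1+F_2+F_3$, where

$$F_1=\tau\phi u,\qquad F_2=\tau\rho yu',\qquad F_3=\tau^2\rho y\{\phi(uu'-1)-\tau\phi^2u\}.$$

The densities $1+F_1$ and $1+F_2$ also satisfy Condition A, and both have $f_1=0$.

Put $\omega_1=\rho^{s_1}$ and $\omega_2=\rho$. Relabel the indices $1,2$ as $-,+$ in such a way that $\omega_-\le\omega_+$, and set $I_\pm=N\omega_\pm^2/K$. Then

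$$I_-\asymp N\rho^{s+2\max(1,s_1)},\qquad I_-I_+\asymp N^2\rho^{2(1+s_1+s)}.\tag{5.14}$$

We test the null density $1+F_+$ against the alternative $1+F_++F_-+F_3$.

*Step 3: proof of (3.4) and (3.5).* Take $u=u'=\sum_a\eta_a\chi_a$ with uniform signs $\eta$. Fix a function $\ell$ with $|\ell|\le2\varepsilon$, and put $D=\langle\ell,F_-+F_3\rangle$. Since $Eu^2=1$, we have $ED=0$. Reversing one sign changes $D$ by at most $C\varepsilon\omega_-/K$. The bounded differences inequality gives

$$E\exp\{cKD^2/(\varepsilon^2\omega_-^2)\}\le2 .$$

If $\ell$ is random and has mutual information at most $\mathcal I$ with $\eta$, the variational formula therefore gives $ED^2\le C\varepsilon^2\omega_-^2(1+\mathcal I)/K$. By (5.13),

$$E_\eta\,\mathrm{KL}(\mathbb P_{F_+}\|\mathbb P_{F_++F_-+F_3})\le CI_-(1+\mathcal I),\tag{5.15}$$

where $\mathcal I$ bounds the mutual information between $\eta$ and each $\ell_i$ under the null.

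For a direct protocol with shared randomness, $\mathcal I=0$. Then (5.14) and (5.15) prove (3.5).

For an iterative protocol, take $\mathcal I$ to be the mutual information between $\eta$ and $(U,Z_1,\ldots,Z_n)$. Apply (5.11) to the likelihood as a function of $\eta$, and integrate over the messages. Squared Hellinger distance is bounded by divergence, so (5.13) gives

$$\mathcal I\le\tfrac12\sum_aE_\eta\,\mathrm{KL}(\mathbb P_{F_+(\eta)}\|\mathbb P_{F_+(\eta^a)})\le CKN(\omega_+/K)^2=CI_+ .$$

The right side of (5.15) is thus at most $C\{(I_-I_+)^{1/2}+I_-I_+\}$. By (5.14), this proves (3.4).

*Step 4: a prior adapted to a direct protocol.* Let the kernels be nonrandom, and take $\rho=(N\lambda^3)^{-1/(1+s_1+3s/2)}$. Since $s\le2+2s_1$,

$$I_-I_+/K\le C\lambda^{-6},\qquad N\omega_1^2\omega_2^2/K\le C\lambda^{-3}.\tag{5.16}$$

Let $F_{-,a}$ be $F_-$ with $\chi_a$ in place of its function $u$ or $u'$. Define positive semidefinite matrices

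$$(J_i)_{aa'}=E\langle\ell_i,F_{-,a}\rangle\langle\ell_i,F_{-,a'}\rangle,\qquad J=\sum_{i=1}^nJ_i.$$

Then $J_{aa}\le CI_-/K$. Put $\alpha=\lambda^2I_-/K$, and let $\Lambda$ be the projection onto the eigenvectors of $J$ with eigenvalue greater than $\alpha$. Since $0\le\Lambda\le J/\alpha$, all entries of $\Lambda$ are $O(\lambda^{-2})$. Define

$$\xi=(I-\Lambda)\eta,\qquad \tilde u=\sum_a\xi_a\chi_a,\qquad \varsigma=E_\eta\tilde u^2=1-\sum_{a,a'}\Lambda_{aa'}\chi_a\chi_{a'}.$$

By bounded overlap, $1/2\le\varsigma\le1$, and the derivatives of $\varsigma$ of order $r$ are $O(h_2^{-r})$. Of the two functions $u$ and $u'$, let the one in $F_-$ be $\tilde u$ and the one in $F_+$ be $\tilde u/\varsigma$. Then $E_\eta(uu')=1$ everywhere.

Put $\Delta(\eta)=\sum_iE\langle\ell_i,F_+(\eta)\rangle^2$, where the expectation is over $\ell_i$. Since $E\xi\xi^T\le I$, we have $E_\eta\Delta\le C_3I_+$. Hoeffding's inequality gives $\Pr(\|\Lambda\eta\|_\infty>1)\le2Ke^{-c\lambda^2}\to0$. Hence the set

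$$\{\eta:\ \|\xi\|_\infty\le2,\ \Delta(\eta)\le4C_3I_+\}$$

has probability at least $1/2$. Let $\pi$ be the uniform law on this set. On it, both hypotheses satisfy Condition A.

We first remove $F_3$. For fixed $\ell$, the quantity $\langle\ell,F_3\rangle$ is a centered quadratic form in $\xi$ plus a linear form. It has $O(K)$ nonzero coefficients, each of size $O(\varepsilon\omega_1\omega_2/K)$. For a symmetric matrix $B$ we have $\operatorname{var}(\eta^TB\eta)\le2\|B\|_F^2$, and multiplication by $I-\Lambda$ does not increase the Frobenius norm. Therefore

$$E_\pi\langle\ell,F_3\rangle^2\le C\varepsilon^2\omega_1^2\omega_2^2/K.$$

By (5.13) and (5.16), replacing the alternative by the density $1+F_++F_-$ changes its mixture law by $o(1)$ in total variation.

*Step 5: proof of (3.6).* Write the two densities as

$$\tfrac12(1+2F_+)+\tfrac12\cdot1\qquad\text{and}\qquad\tfrac12(1+2F_+)+\tfrac12(1+2F_-).$$

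Reveal the set $S$ of individuals drawn from the first term. This can only increase the divergence. Condition on $S$. The messages $Z_S$ have the same law under both hypotheses. Let $f$ be the posterior density of $\eta$ given $Z_S$, relative to the uniform law on $\{-1,1\}^K$.

Given $Z_S$, the remaining messages have law $\prod_{i\notin S}\bar Q_i$ under the null. Let $\eta,\eta'$ be independent draws from $f$, with corresponding vectors $\xi,\xi'$. The second moment of the likelihood ratio of the alternative is

$$E\prod_{i\notin S}(1+4\xi^TJ_i\xi')\le E\exp(4\eta^TJ'\eta'),\qquad J'=(I-\Lambda)\sum_{i\notin S}J_i\,(I-\Lambda).$$

Here we used that each factor is nonnegative, being the integral of a product of two densities.

We have $0\le J'\le\alpha I$. With $\mathsf M_r=E\eta^{\otimes r}$, it follows that

$$E(\eta^TJ'\eta')^r=\langle \mathsf M_r,J'^{\otimes r}\mathsf M_r\rangle\le\alpha^rE(\eta^T\eta')^r .$$

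So the second moment is at most $E\exp(4\alpha\eta^T\eta')$. Put $\vartheta=\tanh4\alpha$. Then

$$\exp(4\alpha\eta^T\eta')=(\cosh4\alpha)^K\prod_a(1+\vartheta\eta_a\eta_a').$$

Apply (5.12), together with Hölder's inequality $\|f\|_{1+\vartheta}^{1+\vartheta}\le\|f\|_2^{2\vartheta}$. Divergence is at most the logarithm of the second moment. The conditional divergence of the alternative from the null is therefore at most

$$8\alpha^2K+8\alpha\log\|f\|_2^2.\tag{5.17}$$

It remains to average over $Z_S$. Let $\mathcal L_\eta$ be its likelihood relative to $\bar Q_S=\prod_{i\in S}\bar Q_i$, and put $\bar{\mathcal L}=E_\pi\mathcal L_\eta$. Then $\|f\|_2^2\le2E_\pi\mathcal L_\eta^2/\bar{\mathcal L}^2$. Since $Z_S$ has density $\bar{\mathcal L}$, two applications of Jensen's inequality give

$$E\log\frac{E_\pi\mathcal L_\eta^2}{\bar{\mathcal L}^2}\le2\log\int(E_\pi\mathcal L_\eta^2)^{1/2}d\bar Q_S\le\log E_\pi\int\mathcal L_\eta^2\,d\bar Q_S\le\log E_\pi e^{4\Delta}\le CI_+ .$$

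The mean of (5.17) is thus at most $C(\alpha^2K+\alpha+\alpha I_+)$. By (5.16) and $I_-\le I_+$,

$$\alpha^2K\le C\lambda^{-2},\qquad \alpha\le C\lambda^{-1},\qquad \alpha I_+\le C\lambda^{-4}.$$

The divergence tends to zero, which proves (3.6). □

PROOF OF THEOREM 3. The inequalities $2s\le2+2s_1$ and $1+s_1+s\le2+2s_1$ are both equivalent to $s\le1+s_1$. So (3.2)–(3.4) give (i) and the corresponding part of (iii).

Condition (3.7) is equivalent to $s+2\max(1,s_1,s)\le2+2s_1$, and the same holds with strict inequalities. So (3.1) gives sufficiency. If $s>2\min(1,s_1)$, then the bound (3.5) exceeds the oracle rate by a power of $N$. Otherwise $s\le2$, and if $3s>2+2s_1$, then (3.6) does so. This proves (ii) and the rest of (iii).

For $s\le\max(1,s_1)$, the exponents in (3.1) agree with those in (3.3) and (3.5). This proves (iv). □
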